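# Reusing Every Function Value in a Stochastic Trust Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a regression model can be trusted if it is fitted to all the noisy values ever computed in a trust region, although the region was itself chosen from those values. Suppose that $f:\mathbb R^n\to\mathbb R$ has a Lipschitz gradient, that the noise is conditionally centered with bounded moments of order $p\ge2$, and that the regression weights vanish to order $b$ at the boundary of the region. If $b(p-1)>(n+1)/2$, then the total weight and the geometry of the points certify a fully linear model with high probability, however the points were chosen. If $b(p-1)<(n+1)/2$, then for some such noise no sample size suffices. The case of equality is left open.

Above the threshold, a version of the Larson–Billups method that has larger sample sizes and never discards a point drives the gradient to zero almost surely when $f$ is bounded below. If the values are clipped, then finite variance, any $b>0$, and sample sizes growing like $\Delta^{-q}$ in the radius $\Delta$, for any $q>4$, are enough. With ordinary least squares and $n\ge2$, adversarially placed sample points can hold the method at a nonstationary point forever, even if the noise is Gaussian or bounded.

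## 1 Introduction

We consider the minimization of a smooth function $f:\mathbb R^n\to\mathbb R$ whose $t$th evaluation, made at a point $y^t$ of our choice, returns

$$\bar f_t=f(y^t)+\epsilon_t, \tag{1}$$

where the noise $\epsilon_t$ has mean zero. Evaluations are expensive, so one would like to keep them all.

Larson and Billups [14] treat this problem with a trust region method. They fit linear models by least squares to a large multiple of $\Delta^{-4}$ well-spread points in balls of radius $\Delta$. For independent noise of finite variance, they show that the gradients tend to zero in probability. Their error bound needs the ball to be chosen independently of the noise in the fit, so their implementation discards all old values. They name convergence with every point retained as their eventual goal, and they warn that biased noise might then trap the iterates.

Related analyses also ask each model to be accurate with high probability given the past [7], or draw new samples at each iteration [12]. The latter approach reaches a gradient of norm $\tau$ in $\widetilde O(\tau^{-6})$ evaluations. Dzahini, Shashaani, and Cartis [10, 18] allow the samples that built a model to be reused within the same iteration, under common random numbers. Weighted regression [3] and Gaussian processes [4] offer ways of fitting stored values. We know of no convergence theorem for regression on all stored values of the form (1).

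In this paper, we ask a question that seems not to have been raised: *does it matter how a stored point loses its influence at the edge of the trust region?* Ordinary least squares gives a point full weight until it leaves the ball. One could instead give weight about $h^b$ to a point at relative distance $h$ from the boundary. For fresh samples, this choice affects only constants. We show that under reuse it decides whether the model can be trusted. For noise with $p$ moments, the dividing line is

$$b(p-1)=\frac{n+1}{2}. \tag{2}$$

Above this line, the error bound of [14] holds simultaneously for all nearby balls and all times, for every adaptive choice of points (Theorem 1). Below it, there is noise for which no sample size restores the bound (Theorem 2).

We then prove almost sure convergence of a method that keeps every value, provided that its sample sizes grow somewhat faster than those of [14] (Theorem 3). With clipped values, this holds under their finite variance assumption. Finally, we show that their algorithm, with ordinary least squares applied to all stored points, can fail under an adversarial sampling rule when $n\ge2$ (Theorem 4).

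Least squares under adaptive sampling goes back to Lai and Wei [13], who fit one global model. Uniform laws of large numbers for adaptive samples are developed in [1, 16], where sharp cutoffs are known to be an obstacle. Those laws measure the error against the total number of observations. A trust region method must measure it against the weight inside one ball, which can be arbitrarily smaller, and this is the source of (2). Our counting argument is in the spirit of the eluder dimension [17], and the exponent $(n+1)/2$ comes from the volume of a cap, as in [2]. We also use the truncation method of Fuk and Nagaev [11] and the standard device of clipping heavy-tailed values [5].

Section 2 defines the models and states the two results about them. Section 3 gives the algorithm, and Section 4 proves its convergence. Section 5 contains the counterexamples, and Section 6 concludes. The maximal inequality behind the positive results is proved in the appendix.

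We write $\|\cdot\|$ for the Euclidean norm, $B(x;r)$ for a closed ball, and $e_i$ for the coordinate vectors. The letters $C$ and $c$ denote positive constants that may change from line to line. We do not track their dependence on $n$.

## 2 Background

Throughout, $\nabla f$ is Lipschitz continuous with constant $L$.

### 2.1 Weighted regression models

**Definition 1.** A *weight of order* $b\ge0$ is a function $w:\mathbb R^n\to[0,1]$ that vanishes outside the unit ball and satisfies

$$w(z)=(1-\|z\|)^b\,\psi(\|z\|)\qquad\text{for }\|z\|\le1,$$

where $\psi$ is positive and Lipschitz continuous on $[0,1]$, and $0^0=1$.

Fix a ball $B(x;r)$ and a time $t$. Put $z^i=(y^i-x)/r$, $w_i=w(z^i)$, and $\phi(z)=(1,z^T)^T$. The *model* of the ball is the affine function $m$ that minimizes $\sum_{i\le t}w_i(m(y^i)-\bar f_i)^2$. Every stored point takes part, with the weight that its position gives it. Define

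$$W=\sum_{i\le t}w_i,\qquad G=\frac1W\sum_{i\le t}w_i\,\phi(z^i)\phi(z^i)^T,\qquad S=\sum_{i\le t}w_i\,\phi(z^i)\,\epsilon_i .$$

**Definition 2.** Fix $\Lambda\ge\sqrt{8n}$, and let $\nu>0$. A ball is *$\nu$-certified* if $W\ge\nu$ and $G\succeq\Lambda^{-2}I$.

For ordinary least squares, $W$ is the number of points in the ball. The regression Lagrange polynomials then satisfy $\|\ell(y)\|^2\le2\Lambda^2/W$ on the ball, so a certified ball has a large, strongly poised sample set in the sense of [9, 14].

Any ball can be certified by adding points. Repeated evaluation at the points $x\pm\frac r2e_i$ makes $W$ large and brings $G$ arbitrarily close to

$$G_0=\operatorname{diag}\big(1,\ \tfrac1{4n}I\big).$$

**Lemma 1.** *If $B(x;r)$ is certified, then*

$$\begin{pmatrix}m(x)-f(x)\\ r\,(\nabla m-\nabla f(x))\end{pmatrix}=\frac{G^{-1}S}{W}+R,\qquad \|R\|\le\tfrac12\Lambda Lr^2. \tag{3}$$

*If each value in the ball is changed by at most $e$, the bound on $\|R\|$ grows by at most $\Lambda e$.*

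*Proof.* The fit is linear in the data and reproduces the first-order Taylor polynomial of $f$ at $x$. The noise contributes $G^{-1}S/W$. The Taylor remainders are at most $Lr^2/2$ in absolute value. Since least squares is an orthogonal projection, their contribution $R$ satisfies $R^TGR\le(Lr^2/2)^2$. Changes in the values are treated in the same way. □

We call the model *$\kappa$-accurate* if

$$|m(x)-f(x)|\le\kappa r^2\qquad\text{and}\qquad\|\nabla m-\nabla f(x)\|\le\kappa r .$$

Such a model is fully linear on $B(x;r)$ in the sense of [9], with $\kappa_{\rm eg}=\kappa+L$ and $\kappa_{\rm ef}=2\kappa+L/2$.

### 2.2 Adaptively chosen points

**Assumption 1.** There are a filtration $\{\mathcal F_t\}$ and an exponent $p\ge2$ such that $y^t$ is $\mathcal F_{t-1}$-measurable, $\epsilon_t$ is $\mathcal F_t$-measurable, and

$$\mathbb E[\epsilon_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\epsilon_t^2\mid\mathcal F_{t-1}]\le\sigma^2,\qquad \mathbb E[|\epsilon_t|^p\mid\mathcal F_{t-1}]\le\mu .$$

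The points may therefore depend on all earlier noise in any way. A model built from old values is determined by the past, so accuracy conditional on the past is no longer a useful notion. We ask instead for accuracy on all balls in the family

$$\mathcal T(\bar x,\Delta)=\{B(x;r):\ \|x-\bar x\|_\infty\le\Delta,\ \ \Delta/2\le r\le\Delta\}.$$

**Theorem 1.** *Let Assumption 1 hold, let $b(p-1)>(n+1)/2$, and let $Q\ge2$. Put $\kappa=\Lambda L/2+8\Lambda^2$. For all $\bar x$, $\Delta$, and $\nu$, with probability at least*

$$1-C\left[\frac{\mu}{\Delta^{2p}\nu^{p-1}}+\Big(\frac{\sigma^2}{\Delta^4\nu}\Big)^{Q/2}\right],$$

*every ball in $\mathcal T(\bar x,\Delta)$ has a $\kappa$-accurate model at every time at which it is $\nu$-certified. The constant $C$ depends only on $n$, $w$, $p$, and $Q$.*

The proof is in the appendix. For $p=Q=2$, the failure probability is $C\sigma^2/(\nu\Delta^4)$. This is the order obtained in [14, Proposition 1] for one ball and fresh samples.

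For the converse, let $d\ge1$. We call independent, identically distributed noise *$d$-adverse* in either of two cases:

- $b=0$, and the noise has mean zero and a finite $p$th moment and is not identically zero;
- $b>0$, and the noise is symmetric with $\mathbb P[|\epsilon|>u]=u^{-p'}$ for $u\ge1$, where $p'>p$ and $b(p'-1)<d/2$.

Such noise exists whenever $b(p-1)<d/2$, and it satisfies Assumption 1.

**Theorem 2.** *Let $b(p-1)<(n+1)/2$, and let the noise be $(n+1)$-adverse. There is a constant $u_1>0$ with the following property. For all $f$, $\bar x$, $\Delta$, $\nu$, and $\delta>0$, some sampling rule ends, with probability at least $1-\delta$, with a $\nu$-certified ball $B(x;\Delta)\in\mathcal T(\bar x,\Delta)$ for which*

$$m(x)-f(x)\ge u_1-\tfrac12\Lambda L\Delta^2 .$$

This error does not tend to zero with $\Delta$, however large $\nu$ is. The proof is in Section 5. Table 1 applies the two theorems to some common weights.

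Table 1: Validity of the certificate under reuse, for noise known only to have finite variance.

| Weight | $b$ | Valid for | Invalid for |
|---|---|---|---|
| $1$ (ordinary least squares) | 0 | no $n$ | all $n$ |
| $(1-\lVert z\rVert^2)^2$ | 2 | $n\le2$ | $n\ge4$ |
| $(1-\lVert z\rVert^3)^3$ (tricube [8]) | 3 | $n\le4$ | $n\ge6$ |

## 3 Algorithm

The algorithm has a sample size exponent $q>0$ and a sequence $c_k\ge1$. Let $\nu_k(x,r)$ be the smallest power of two that is at least

$$c_k\Big(\frac{1+\|x\|}{r}\Big)^{q}.$$

To *fit* $B(x;r)$ at iteration $k$ means the following. First make finitely many new evaluations, possibly none, so that the ball is $\nu_k(x,r)$-certified. The new points may be chosen by any rule. Then compute the model of the ball from all stored values.

In the *clipped* version, each value is projected onto $[-\sqrt\nu,\sqrt\nu]$ before this computation, where $\nu=\nu_k(x,r)$. The stored values are not altered.

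> **Algorithm 1:** Trust region method that keeps every value.
>
> Choose $x^0$, $0<\gamma_{\rm dec}<1<\gamma_{\rm inc}$, $\eta,\beta\in(0,1)$, $\xi,\Delta_0\in(0,1]$, and a sequence $a_k\in(0,1/8]$. For $k=0,1,\dots$:
>
> 1. Fit $B(x^k;\Delta_k)$, and let $g^k$ be the gradient of its model.
> 2. Choose $s^k$ with $\|s^k\|\le\Delta_k$ and $P_k:=-(g^k)^Ts^k\ge\xi\|g^k\|\Delta_k$.
> 3. Fit $B(x^k;a_k\Delta_k)$ and $B(x^k+s^k;a_k\Delta_k)$. Let $F_k^0$ and $F_k^s$ be the values of their models at their centers.
> 4. If $P_k\ge\beta\Delta_k^2$ and $F_k^0-F_k^s\ge\eta P_k$, set $x^{k+1}=x^k+s^k$ and $\Delta_{k+1}=\min\{\gamma_{\rm inc}\Delta_k,1\}$. Otherwise set $x^{k+1}=x^k$ and $\Delta_{k+1}=\gamma_{\rm dec}\Delta_k$.

An iteration is *successful* if it passes both tests in Step 4. The tests and updates are those of [14], except that we cap the radius and permit inexact steps. The choice $\xi=1$ gives their exact step.

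## 4 Convergence Analysis

In addition to Assumption 1, we use the following.

**Assumption 2.** The function $f$ is bounded below.

**Assumption 3.** One of the following holds.

1. The values are not clipped, $b(p-1)>(n+1)/2$, and $q>\max\{4,\ (2p+n)/(p-1)\}$.
2. The values are clipped, $b>0$, and $q>4$.

The second case needs only $p=2$. In the first case, the condition on $q$ reduces to $q>4$ when $p\ge2+n/2$. In this section, constants may depend on $f$, the noise bounds, and the parameters of the algorithm other than $\Lambda$, $a_k$, and $c_k$. The argument has three steps.

- Lemma 2 shows that, with high probability, all sufficiently well-certified balls have accurate models.
- Lemma 3 describes an iteration whose models are accurate.
- Theorem 3 deduces convergence, and Corollary 1 counts evaluations.

**Lemma 2.** *Let Assumptions 1 and 3 hold. There is $\kappa$ with $1\le\kappa\le C\Lambda^2$ such that, for all sufficiently large $A$, the following holds with probability at least $1-C/A$. Every fit made at an iteration with $c_k\ge A$ is $\kappa$-accurate.*

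*Proof.* Every ball of radius at most one belongs to some family $\mathcal T(\bar x,\Delta)$ with $\Delta=2^{-j}$, $j\ge0$, and $\bar x\in\Delta\mathbb Z^n$. For such a family, put $v=(1+\|\bar x\|)/\Delta$. Then $\Delta^2\ge v^{-2}$, and the sum of $v^{-s}$ over all families is finite for every $s>n$. If $c_k\ge A$, the sample size $\nu$ required for a ball in the family is a power of two with $\nu\ge cAv^q$.

Consider the first case of Assumption 3. Choose $Q\ge2$ with $Q(q-4)/2>n$. For one family and one $\nu$, Theorem 1 fails with probability at most

$$C\big[v^{2p}\nu^{1-p}+(v^4/\nu)^{Q/2}\big].$$

Summing over the powers of two $\nu\ge cAv^q$ gives at most

$$CA^{-1}\big[v^{2p-q(p-1)}+v^{-Q(q-4)/2}\big].$$

Both exponents are less than $-n$, so the sum over all families is at most $C/A$.

Now consider the second case, and fix $\nu$. Let $\tilde f_t$ be the clipped value, and put $\tilde\epsilon_t=\tilde f_t-\mathbb E[\tilde f_t\mid\mathcal F_{t-1}]$. Clipping does not increase variance, and $|\tilde\epsilon_t|\le2\sqrt\nu$. Hence $\tilde\epsilon_t$ satisfies Assumption 1 for every exponent $Q\ge2$, with $\mu=\sigma^2(2\sqrt\nu)^{Q-2}$.

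Choose $Q$ so large that $b(Q-1)>(n+1)/2$ and $Q(q-4)/2>n$. Apply Proposition 1 in the appendix to $\tilde\epsilon_t$, with $p=Q$ and $\lambda=\Delta^2$. Outside an event of probability $C(v^4/\nu)^{Q/2}$, the corresponding noise sums satisfy $\|S\|/W\le8r^2$ on all $\nu$-certified balls of the family. These probabilities again sum to at most $C/A$.

It remains to bound the bias caused by clipping. On $B(x;r)$, we have $|f|\le C(1+\|x\|)^2$, whereas $\sqrt\nu\ge\sqrt A\,(1+\|x\|)^2/r^2$. For large $A$, it follows that $|f|\le\sqrt\nu/2$ on the ball. For points $y^t$ in the ball, we therefore have

$$|\tilde f_t-\bar f_t|\le\big(|\epsilon_t|-\tfrac12\sqrt\nu\big)_+\le\frac{\epsilon_t^2}{2\sqrt\nu}.$$

Thus $|\mathbb E[\tilde f_t\mid\mathcal F_{t-1}]-f(y^t)|\le\sigma^2r^2/2$, and Lemma 1 completes the proof. □

**Lemma 3.** *Suppose that the three fits of iteration $k$ are $\kappa$-accurate, where $\kappa\ge1$ and $\kappa a_k^2\le\beta\eta/4$. If the iteration is successful, then $f(x^k)-f(x^{k+1})\ge\beta\eta\Delta_k^2/2$. If it is unsuccessful, then $\|\nabla f(x^k)\|\le C\kappa\Delta_k$.*

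*Proof.* The quantities $F_k^0-F_k^s$ and $f(x^k)-f(x^k+s^k)$ differ by at most $\beta\eta\Delta_k^2/2$. On a successful iteration, the former is at least $\beta\eta\Delta_k^2$. This proves the first claim.

By Taylor's theorem and the accuracy of $g^k$,

$$F_k^0-F_k^s\ge P_k-(\kappa+L/2+1)\Delta_k^2 .$$

If either test fails, it follows that $P_k\le C\kappa\Delta_k^2$. The second claim now follows from $P_k\ge\xi(\|\nabla f(x^k)\|-\kappa\Delta_k)\Delta_k$. □

**Theorem 3.** *Let Assumptions 1–3 hold, and suppose that $c_k\to\infty$ and $a_k\to0$. Then, for every rule for choosing the new points and the steps, almost surely*

$$\sum_k\Delta_k^2<\infty\qquad\text{and}\qquad\sum_k\|\nabla f(x^k)\|^2<\infty .$$

*In particular, $\nabla f(x^k)\to0$ almost surely.*

*Proof.* Almost surely, the event of Lemma 2 holds for some $A$. Lemma 3 then applies to all large $k$. Since $f$ is bounded below, $\Delta_k^2$ is summable over the successful iterations. Summing the differences $\Delta_{k+1}^2-\Delta_k^2$ gives

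$$(1-\gamma_{\rm dec}^2)\sum_{\text{unsuccessful}}\Delta_k^2\le\Delta_0^2+(\gamma_{\rm inc}^2-1)\sum_{\text{successful}}\Delta_k^2 .$$

This proves the first claim, and it shows that the cap on the radius is eventually inactive.

Following [14], put $\psi_k=\|\nabla f(x^k)\|/\Delta_k$. For large $k$, an unsuccessful iteration gives $\psi_{k+1}\le C\kappa/\gamma_{\rm dec}$, and a successful one gives $\psi_{k+1}\le(\psi_k+L)/\gamma_{\rm inc}$. Hence $\{\psi_k\}$ is bounded, and the second claim follows. □

Old points can cluster and spoil the geometry of a ball, which forces extra evaluations. The following rule keeps this cost under control. To fit $B(x;r)$, take $\Delta=2^{-j}\in[r,2r)$, and let $\bar x$ be a point of the lattice $\frac{\Delta}{4\sqrt n}\mathbb Z^n$ nearest to $x$. While the ball is not certified, perform a *round* at $(\bar x,j)$, that is, evaluate once at each of the points $\bar x\pm\frac\Delta8e_i$.

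**Corollary 1.** *Let Assumptions 1 and 3 hold, and let $f$ have bounded level sets. Given a small $\tau>0$, use this rule with $\Lambda=c_k=\log(1/\tau)$ and $a_k=\Lambda^{-2}$. With probability at least $1-C/\log(1/\tau)$, an iterate with $\|\nabla f(x^k)\|\le\tau$ is reached within $\widetilde O(\tau^{-2-q})$ evaluations.*

*Proof.* The points of a round lie within $r/2$ of $x$ and form a simplex-spanning pattern of size comparable to $r$. After a total of $N$ rounds at $(\bar x,j)$, every ball assigned to this pair therefore satisfies $WG\succeq cNI$. It also satisfies $W\le T(\bar x,j)$, the number of evaluations made in $B(\bar x;2\Delta)$. A further round is needed only if

$$cN<\nu+\Lambda^{-2}\,T(\bar x,j). \tag{4}$$

In particular, each fit terminates when $\Lambda$ is large.

Work on the event of Lemma 2 with $A=\Lambda$. For small $\tau$, Lemma 3 applies to every iteration. Until the tolerance is met, the iterates stay in the initial level set, and $\Delta_k\ge c\tau/\Lambda^2$. Consequently, there are $\widetilde O(\tau^{-2})$ iterations, every required sample size is $\widetilde O(\tau^{-q})$, and only $O(\Lambda)$ values of $j$ occur.

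Let $T$ be the total number of evaluations up to that time. For each $j$, we have $\sum_{\bar x}T(\bar x,j)\le CT$. Summing (4) over the pairs that are used gives

$$T\le\widetilde O(\tau^{-2-q})+C\Lambda^{-1}T .$$

For small $\tau$, the last term is at most $T/2$. □

With clipping, the exponent $2+q$ can be taken arbitrarily close to the exponent 6 known for fresh samples [12].

## 5 Counterexamples

The counterexamples place many clusters of points so that each lies just inside its own ball and outside all later balls. The sampling rule stops at the first cluster whose noise is unusually large. The rule may depend on $f$, so it can read the noise from the values.

Fix a point $x^0$, a radius $r$, a nonempty relatively open subset $V$ of the unit sphere, and a compact interval $J\subset[2r,\infty)$. The *candidates* are the points $x^0+\ell u$ with $\ell\in J$ and $u\in V$. Put $d=n+1$ if $J$ has positive length, and $d=n-1$ if $J$ is a single point.

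**Lemma 4.** *Let $d\ge1$, and let the noise be $d$-adverse. There is $u_0>0$, depending only on the noise, with the following property. For all $K\ge2$ and $\delta>0$, some finite sampling rule returns, with probability at least $1-\delta$, a candidate $x^*$ such that for every $x$ near $x^*$:*

1. *the new evaluations that lie in $B(x;r)$ were all made at one point;*
2. *their weights satisfy $\sum w_i\le K$ and $\sum w_i\epsilon_i\ge u_0K$.*

*Proof.* Let $h>0$ be small. Take $u$ from a $\sqrt h$-separated subset of $V$ with at least $ch^{-(n-1)/2}$ elements, and take $\ell$ from a grid in $J$ of spacing $2rh$. This gives at least $ch^{-d/2}$ candidates, where $c$ does not depend on $h$. Visit them in order of nondecreasing $\ell$.

To the candidate $x^0+\ell u$, assign the point $x^0+\ell'u$, where $\ell'=\ell-r(1-h)$. This point is interior to the candidate's ball, where it has weight $w_h=h^b\psi(1-h)$.

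All points assigned to earlier candidates lie outside this ball. Those with a smaller $\ell$ are at distance at least $r(1+h)$ from its center. Those with the same $\ell$ and another direction $u'$ are at squared distance

$$r^2(1-h)^2+\ell\ell'\|u-u'\|^2\ge r^2(1-h)^2+2r^2h>r^2 .$$

Evaluate $N=\lfloor K/(2w_h)\rfloor$ times at the assigned point, so that $K/4\le Nw_h\le K/2$. Stop if the errors of these evaluations satisfy $w_h\sum\epsilon_i\ge2u_0K$. The trials at different candidates are independent.

Suppose that $b=0$. Choose $\bar u>0$ with $\mathbb P[\epsilon\ge\bar u]>0$, and put $u_0=\bar u/8$. A trial succeeds with probability at least $\mathbb P[\epsilon\ge\bar u]^N$. This is bounded away from zero as $h\to0$, because $N$ stays bounded.

Suppose that $b>0$, and put $u_0=1$. For independent symmetric variables, Lévy's inequality [15, Proposition 2.3] gives

$$\mathbb P\Big[\sum\epsilon_i>y\Big]\ge\tfrac14\,\mathbb P\big[\max|\epsilon_i|>y\big].$$

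With $y=2K/w_h$, a trial therefore succeeds with probability at least

$$\tfrac18\min\{1,Ny^{-p'}\}\ge c_K\,h^{b(p'-1)},$$

where $c_K>0$ does not depend on $h$.

In both cases, the number of trials times the success probability tends to infinity as $h\to0$. Hence some trial succeeds with probability at least $1-\delta$ when $h$ is small. Moving the center slightly keeps the earlier points outside the ball and changes the weight of the last point by less than a factor of two. □

**Lemma 5.** *There are constants $C_1,u_1>0$, depending only on $n$, $w$, and the noise, with the following property. Let $\nu$, $\delta>0$, and a finite set of old evaluations be given, and let $K$ be sufficiently large. Suppose that, apart from old evaluations, $B(x;r)$ contains only a cluster as in Lemma 4. Evaluate $\lceil C_1K\rceil$ times at each point $x\pm\frac r2e_i$. Then the ball is $\nu$-certified, and with probability at least $1-\delta$,*

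$$m(x)-f(x)\ge u_1-\tfrac12\Lambda Lr^2 .$$

*Proof.* For large $K$, the old evaluations and the cluster together have weight at most $2K$. Hence $\|G-G_0\|\le C/C_1$. Fix $C_1$ so large that $G\succeq I/(8n)$ and the first entry of $G^{-1}\phi(z)$ is at least $1/2$ whenever $\|z\|\le1$. Then $cK\le W\le CK$, so the ball is $\nu$-certified for large $K$.

In the first entry of (3), the cluster contributes at least $u_0K/(2W)$. This is at least a positive constant, which we call $2u_1$. The old errors contribute $O(1/K)$, and the errors of the added evaluations contribute a term of mean square $O(1/K)$. For large $K$, these two contributions total at most $u_1$ in absolute value, with probability at least $1-\delta$. □

*Proof of Theorem 2.* Take $r=\Delta$, $x^0=\bar x-2\Delta e_1$, and $J=[2\Delta,5\Delta/2]$. Let $V$ be a small neighborhood of $e_1$, so that every candidate is within $\Delta$ of $\bar x$. Apply Lemmas 4 and 5, each with $\delta/2$ in place of $\delta$. □

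To defeat the algorithm, we must also direct its trial step to the chosen ball. The curvature of $f$ allows the sample points to do this.

**Theorem 4.** *Put $d=n+1$ if $\xi<1$, and $d=n-1$ if $\xi=1$. Suppose that $b(p-1)<d/2$, that the noise is $d$-adverse, and that the values are not clipped. Let $f(x)=\frac12\|x\|^2$ and $x^0\ne0$, and let $\Delta_0$ be sufficiently small.*

*Then, for all $q$, $\{c_k\}$, $\{a_k\}$, and $\delta>0$, the new points and admissible steps can be chosen so that, with probability at least $1-\delta$, Algorithm 1 has $x^k=x^0$ for every $k$. Each new point lies in the ball being fitted.*

*Proof.* Require $\Delta_0\le\|x^0\|$ and

$$\|x^0\|\Delta_0+(1+\Lambda/2)\Delta_0^2<u_1. \tag{5}$$

Suppose that $x^k=x^0$, and write $\Delta=\Delta_k\le\Delta_0$ and $r=a_k\Delta$. It suffices to make iteration $k$ unsuccessful with conditional probability at least $1-2^{-k-1}\delta$. Each of the finitely many random events below can be given a probability as close to one as we wish.

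Fix $c_0\in(0,1/16]$ so small that, whenever $\|z-x^0\|<c_0\Delta$, the points $z\pm\frac\Delta2e_i$ give a matrix $G\succ I/(8n)$ in $B(x^0;\Delta)$. Put

$$V=\{-z/\|z\|:\ \|z-x^0\|<c_0\Delta\},\qquad J=[\max\{\xi,3/4\}\Delta,\ \Delta].$$

Choose $K$ as in Lemma 5. Here the old evaluations are those of earlier iterations, and $\nu$ is the largest sample size that a trial ball could require.

In Step 1, first run the rule of Lemma 4. Its points lie in the trust region, and it returns a candidate $x^*=x^0+\ell u$. Choose $z$ with $\|z-x^0\|<c_0\Delta$ and $u=-z/\|z\|$. Then evaluate many times at each of the points $z\pm\frac\Delta2e_i$.

At these points, $f$ agrees with the affine function

$$y\mapsto\tfrac12\|z\|^2+z^T(y-z)+\tfrac18\Delta^2 .$$

As the number of evaluations grows, the trust region becomes certified, and $g^k$ tends to $z$ in probability.

In Step 2, take $s^k=-\ell g^k/\|g^k\|$. This step is admissible because $\ell\ge\xi\Delta$, and it is the exact step when $\xi=1$. With high probability, $x^0+s^k$ lies in the neighborhood of $x^*$ provided by Lemma 4.

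The trial ball lies at distance at least $5\Delta/8$ from $x^0$. It therefore contains neither the points $z\pm\frac\Delta2e_i$ nor any point of $B(x^0;r)$. Fitting it as in Lemma 5 gives

$$F_k^s\ge f(x^0+s^k)+u_1-\tfrac12\Lambda r^2\ge f(x^0)-\|x^0\|\Delta+u_1-\tfrac12\Lambda\Delta^2 .$$

Fit $B(x^0;r)$ by evaluating many times at the points $x^0\pm\frac r2e_i$. Then $F_k^0$ tends to $f(x^0)+r^2/8$ in probability, so we can arrange that $F_k^0\le f(x^0)+\Delta^2$. By (5), we obtain $F_k^s>F_k^0$, and the iteration is unsuccessful. □

For $\xi<1$, Theorems 3 and 4 show that (2) is the threshold for the unclipped algorithm itself.

For ordinary least squares with $\xi=1$ and $n\ge2$, the run in Theorem 4 is a run of the algorithm of [14] in which each regression set consists of all stored points in its ball. These sets are strongly poised and as large as one wishes.

If $b=0$ and the noise is bounded, then all values in this run are bounded, so clipping has no effect when the $c_k$ are large enough. The condition $b>0$ in the second case of Assumption 3 therefore cannot be dropped.

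## 6 Conclusion

A trust region method can keep every noisy value, but a large and well-poised sample set no longer guarantees a good least-squares model. The weights must also fade quickly enough at the boundary, and (2) gives the required order. Clipping reduces the requirement to any positive order.

The counterexamples use contrived sampling rules that take far more points than the algorithm requires. They show that the usual hypotheses cannot support a convergence proof under reuse. They do not show that a particular implementation fails. Likewise, Corollary 1 shows that reuse nearly preserves the known evaluation bound, not that it improves it.

We have not decided the case of equality in (2). For exact steps, the behavior of the algorithm is also open when $(n-1)/2\le b(p-1)\le(n+1)/2$. Finally, without clipping and with only two moments, our convergence proof needs $q>n+4$. We do not know whether the algorithm needs so many points.

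## Appendix

We prove a counting lemma, then a maximal inequality, and finally Theorem 1. By translation and scaling, take $\bar x=0$ and $\Delta=1$. Identify a ball with

$$\theta=(x,r)\in\mathcal T=[-1,1]^n\times[1/2,1].$$

The *depth* of a point $y$ in this ball is $D_\theta(y)=r-\|y-x\|$. It is 1-Lipschitz in $\theta$ for the norm $|\theta|=\|x\|+|r|$.

**Lemma 6.** *Let $0<h\le1$, and let $y^1,y^2,\dots$ be any points. For each $i$ in an index set $I$, let $\theta_i\in\mathcal T$ satisfy $D_{\theta_i}(y^i)\ge3h/8$. Let $N_i$ be the number of indices $l\le i$ with $D_{\theta_i}(y^l)\ge h/4$. Then, for every nonincreasing function $g\ge0$,*

$$\sum_{i\in I}g(N_i)\le Ch^{-(n+1)/2}\sum_{l\ge1}g(l).$$

*Proof.* Write $\theta_i=(x_i,r_i)$, and define the lens

$$R_i=B\big(x_i;\ r_i-\tfrac38\big)\cap B\big(y^i;\ \tfrac38-\tfrac h4\big)\subset[-2,2]^n .$$

Both radii are at least $1/8$, and their sum exceeds $\|x_i-y^i\|$ by at least $h/8$. The two balls therefore contain balls of radius $1/8$ whose centers are at most $1/4-h/8$ apart. The intersection of these smaller balls contains a cap of height $h/16$. Hence $\operatorname{vol}R_i\ge ch^{(n+1)/2}$.

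If $l\le i$ and $R_l$ meets $R_i$, the triangle inequality gives $\|y^l-x_i\|\le r_i-h/4$, so $l$ is counted in $N_i$. Consequently, if a point lies in the lenses with indices $i_1<i_2<\cdots$, then $N_{i_l}\ge l$ for every $l$. It follows that

$$\sum_{i\in I}g(N_i)\operatorname{vol}R_i=\int\sum_{i:\,z\in R_i}g(N_i)\,dz\le4^n\sum_{l\ge1}g(l). \qquad\square$$

We use the Burkholder–Rosenthal inequality [6]. For $Q\ge2$ and a martingale $M_t$ with $M_0=0$ and differences $X_i$,

$$\mathbb E\sup_t|M_t|^Q\le C_Q\Big(\mathbb E\Big(\sum_i\mathbb E[X_i^2\mid\mathcal F_{i-1}]\Big)^{Q/2}+\sum_i\mathbb E|X_i|^Q\Big). \tag{6}$$

Write $S_t(\theta)$ and $W_t(\theta)$ for the quantities of Section 2.1, and $\|\cdot\|_Q$ for the $L^Q$ norm of a random variable.

**Proposition 1.** *Let Assumption 1 hold, let $b(p-1)>(n+1)/2$, and let $Q\ge2$. For all $\lambda,\nu>0$,*

$$\mathbb P\Big[\exists\,t,\ \exists\,\theta\in\mathcal T:\ \|S_t(\theta)\|>\lambda\big(\nu+W_t(\theta)\big)\Big]\le C\left[\frac{\mu}{\lambda^p\nu^{p-1}}+\Big(\frac{\sigma^2}{\lambda^2\nu}\Big)^{Q/2}\right],$$

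*where $C$ depends only on $n$, $w$, $p$, and $Q$.*

*Proof.* Put

$$\pi=\frac{\mu}{\lambda^p\nu^{p-1}},\qquad \gamma=b(p-1)-\frac{n+1}2,\qquad \vartheta=\min\Big\{\frac{\gamma}{p+1},\ \frac b2,\ 1\Big\}.$$

The claim is trivial unless $\pi$ is smaller than a fixed constant and $\sigma^2\le\lambda^2\nu$. We assume both. We may then increase $Q$, so we also assume that $Q\ge\max\{p,\ 2(n+1)/\vartheta\}$.

It suffices to treat one component of $S_t(\theta)$. Write it as $\sum_{i\le t}\chi_\theta(y^i)\epsilon_i$, where $\chi_\theta(y)$ is the corresponding component of $w(z)\phi(z)$ and $z=(y-x)/r$.

*Step 1: Decomposition by depth.* For $j\ge0$ and $h=2^{-j}$, let $\varphi_j$ be the piecewise linear function that equals one at $h$ and vanishes outside $(h/2,2h)$. These functions sum to one on $(0,1]$. Hence $\chi_\theta=\sum_j\chi^j_\theta$, where

$$\chi^j_\theta(y)=\varphi_j(D_\theta(y))\,\chi_\theta(y).$$

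By Definition 1, $|\chi^j_\theta(y)|\le Ch^b$, and $\chi^j_\theta(y)$ is $Ch^{b-1}$-Lipschitz in $\theta$. We fix $j$ until Step 5.

*Step 2: Normalization.* Divide $\mathcal T$ into at most $Ch^{-(n+1)}$ boxes $U$ of diameter at most $h/8$, and choose $\theta_U\in U$. Define

$$A_t(U)=\nu+h^b\,\#\{i\le t:\ D_{\theta_U}(y^i)\ge h/4\}.$$

Each point counted here has depth at least $h/8$ in every ball $\theta\in U$. Therefore

$$A_t(U)\le C\big(\nu+W_t(\theta)\big)\qquad\text{for }\theta\in U. \tag{7}$$

Put $\omega_i(U)=h^b/A_i(U)$ if $D_{\theta_U}(y^i)\ge3h/8$, and $\omega_i(U)=0$ otherwise. In the latter case, $\chi^j_\theta(y^i)=0$ for all $\theta\in U$. Thus, on $U$, the coefficient $\chi^j_\theta(y^i)/A_i(U)$ is bounded by $C\omega_i(U)$ and has Lipschitz constant at most $C\omega_i(U)/h$.

Let $\Omega_i=\max_U\omega_i(U)$. All these quantities are $\mathcal F_{i-1}$-measurable. Along every sample path,

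$$\sum_i\omega_i(U)^2\le\sum_{l\ge1}\frac{h^{2b}}{(\nu+h^bl)^2}\le\frac{h^b}{\nu}. \tag{8}$$

Applying Lemma 6, with $\theta_i=\theta_U$ for a box that attains the maximum in $\Omega_i$, gives

$$\sum_i\Omega_i^p\le Ch^{-(n+1)/2}\sum_{l\ge1}\frac{h^{bp}}{(\nu+h^bl)^p}\le Ch^{\gamma}\nu^{1-p}. \tag{9}$$

*Step 3: Truncation.* Put $\lambda_j=\lambda h^\vartheta$. By (9) and the choice of $\vartheta$,

$$\mu\lambda_j^{-p}\sum_i\Omega_i^p\le C\pi h^\vartheta .$$

Define

$$\epsilon_i'=\epsilon_i\mathbf 1\{\Omega_i|\epsilon_i|\le\lambda_j\},\qquad \bar\epsilon_i=\mathbb E[\epsilon_i'\mid\mathcal F_{i-1}],\qquad \zeta_i=\epsilon_i'-\bar\epsilon_i .$$

The variable $\zeta_i$ has conditional variance at most $\sigma^2$. Assumption 1 also gives

$$\mathbb P[\epsilon_i'\ne\epsilon_i\mid\mathcal F_{i-1}]\le\mu\lambda_j^{-p}\Omega_i^p,\qquad \Omega_i|\bar\epsilon_i|\le\mu\lambda_j^{1-p}\Omega_i^p,$$

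$$\mathbb E\big[|\Omega_i\zeta_i|^Q\mid\mathcal F_{i-1}\big]\le2^Q\mu\lambda_j^{Q-p}\Omega_i^p .$$

Summing over $i$, we obtain

$$\mathbb P[\exists\,i:\ \epsilon_i'\ne\epsilon_i]\le C\pi h^\vartheta,\qquad \sum_i\Omega_i|\bar\epsilon_i|\le C\pi\lambda_j,\qquad \sum_i\mathbb E|\Omega_i\zeta_i|^Q\le C\pi\lambda_j^Q. \tag{10}$$

*Step 4: Chaining.* For $\theta\in U$, consider the martingale

$$M_t(\theta)=\sum_{i\le t}\frac{\chi^j_\theta(y^i)}{A_i(U)}\,\zeta_i .$$

Put $\Gamma=\sigma\nu^{-1/2}+\lambda\pi^{1/Q}$. By (6), (8), (10), and $\vartheta\le b/2$, we have for $\theta,\theta'\in U$

$$\Big\|\sup_t|M_t(\theta)|\Big\|_Q\le Ch^\vartheta\Gamma,\qquad \Big\|\sup_t|M_t(\theta)-M_t(\theta')|\Big\|_Q\le Ch^\vartheta\Gamma\,\frac{|\theta-\theta'|}{h}.$$

Halve the sides of every box $l$ times. This produces at most $C(2^l/h)^{n+1}$ boxes, each of diameter at most $2^{-l}h$. Since $M_t$ is continuous on each $U$, its value at $\theta$ is its value at the center of $U$ plus the increments between the centers of the nested boxes containing $\theta$.

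The $L^Q$ norm of a maximum of $N$ variables is at most $N^{1/Q}$ times the largest of their norms. Hence the supremum $Z_j$ of $|M_t(\theta)|$ over all $t$, $U$, and $\theta\in U$ satisfies

$$\|Z_j\|_Q\le Ch^\vartheta\Gamma\sum_{l\ge0}2^{-l}(2^l/h)^{(n+1)/Q}\le Ch^{\vartheta/2}\Gamma. \tag{11}$$

*Step 5: Summation.* By (10), outside an event of probability at most $C\pi$, no error is truncated for any $j$. Work outside this event.

For a positive nondecreasing sequence $A_i$, summation by parts gives

$$\Big|\sum_{i\le t}\alpha_i\Big|\le2A_t\max_{s\le t}\Big|\sum_{i\le s}\frac{\alpha_i}{A_i}\Big|.$$

Apply this with $\alpha_i=\chi^j_\theta(y^i)\epsilon_i$ and $A_i=A_i(U)$. By (7) and (10),

$$\Big|\sum_{i\le t}\chi^j_\theta(y^i)\epsilon_i\Big|\le C\big(\nu+W_t(\theta)\big)\,(Z_j+\pi\lambda_j).$$

Summing over $j$ bounds our component of $S_t(\theta)$ by

$$C\big(\nu+W_t(\theta)\big)(Z+\pi\lambda),\qquad Z=\sum_jZ_j .$$

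Since $\pi$ is small, this is at most $\lambda(\nu+W_t(\theta))/\sqrt{n+1}$ unless $Z>c\lambda$. By (11), $\|Z\|_Q\le C\Gamma$. Markov's inequality therefore gives

$$\mathbb P[Z>c\lambda]\le C\Big[\Big(\frac{\sigma^2}{\lambda^2\nu}\Big)^{Q/2}+\pi\Big].$$

A union bound over the $n+1$ components completes the proof. □

*Proof of Theorem 1.* Translation and scaling of the points and balls do not change $S$ or $W$, so Proposition 1 applies to $\mathcal T(\bar x,\Delta)$. Take $\lambda=\Delta^2$. Outside the exceptional event, every $\nu$-certified ball satisfies $\|S\|/W\le2\Delta^2\le8r^2$. By Lemma 1, the left side of (3) then has norm at most $(8\Lambda^2+\Lambda L/2)r^2$. □
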